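# Regret of Empirical Bayes Experimental Design: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** You (2026a) shows that an experiment designed under a prior estimated from $n$ earlier studies is asymptotically as good as one designed under the true prior, and gives rates for the regret. We give a simpler, self-contained proof. One identity, obtained from Tweedie's formula, bounds the error in the value of a design by weighted $L^1$ norms of the error in the predictive density and its gradient. The Gaussian rate then follows from the mean value theorem, and the nonparametric rate from a frequency cutoff. The argument removes the assumed mean-squared-error bound on posterior means and improves the nonparametric rate by a factor of at least $\log n$. Consistency for general likelihoods follows from one coupling inequality.

## 1 Introduction

An experiment is seldom the first of its kind, and earlier estimates say something about where new observations will be most useful. You (2026a) formalizes this by estimating the distribution $G$ of a $d$-dimensional parameter across $n$ earlier studies and choosing the design that is best under the estimate. The main result of that paper is that this empirical Bayes (EB) design has vanishing regret. The rate is $n^{-1/2}$ for a Gaussian prior, and $(\log n)^{(d+\max(d/2,4))/2}/\sqrt n$ for the nonparametric maximum likelihood estimator (NPMLE). How much machinery does this conclusion need?

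The original proof applies the Cauchy–Schwarz inequality to pass to the *squared* error of the posterior mean. For the NPMLE, it then assumes a rate for that error, modeled on Theorem 9 of Soloff, Guntuboyina and Sen (2025). The deduction is short, but the assumed bound is hard to establish, because the squared error has a mixture density in its denominator.

The design problem needs only the *absolute* error, and there the denominator cancels. Let $f_Q$ and $\mu_Q$ be the predictive density and posterior mean under a prior $Q$ and noise covariance $\Sigma$. With $g=f_Q-f_G$,
$$
f_G\,(\mu_Q-\mu_G)=\Sigma\nabla g-(\mu_Q-y)\,g. \tag{1}
$$
Both rates follow by integrating this identity.

Our Theorems 1–5 are numbered like their counterparts in You (2026a). The table shows what changes.

| Result in You (2026a) | Original argument | Argument here |
|---|---|---|
| Consistency (Lemma 2, Theorem 2) | Truncation, a finite net, dominated convergence, subsequences | One coupling inequality |
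| Gaussian rate (Theorem 3) | Conjugacy, matrix perturbation, a separate Hellinger estimate | (1) and the mean value theorem |
| NPMLE rate (Theorem 4) | Assumed rates for densities and for posterior means | (1) and a frequency cutoff, using the density rate alone |
| NPMLE consistency (Proposition 5) | Three lemmas, a Wald covering, a strong law | One moment lemma and a union bound, which also give a rate |

Theorems 1 and 5 already had proofs of a few lines, and we keep those arguments with small changes. Remarks 1 and 2 correct two points in the original statements. Neither affects the regret rates.

Three lines of earlier work bear on the proof. First, Jiang and Zhang (2009) bound the squared error of a regularized posterior mean by Hellinger distance, using a recursion over higher derivatives and a Fourier estimate. Saha and Guntuboyina (2020) and Soloff et al. (2025) extend this to several dimensions. Closest to our argument are Chen and Wu (2026), who replace the recursion in the univariate model by weighted $L^2$ Bernstein inequalities for polynomials. Their first reduction is a relative of (1), and they also use the linear growth of posterior means. Their weight depends on the priors. Ours does not, so the textbook convolution proof of Bernstein's inequality suffices in every dimension. Chen, Lei, Sudijono, Sun and Xie (2025) use a frequency cutoff of the same order to estimate the welfare of threshold rules.

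Second, continuity of Bayes values in the prior is a classical subject. Our coupling argument is a form of the equicontinuity principle of Ranga Rao (1962). Wu and Verdú (2010) treat quadratic loss with Gaussian noise.

Third, our treatment of the NPMLE is a compact version of the covering method of Ghosal and van der Vaart (2001) and Zhang (2009). It uses moment comparisons of the kind found in Wu and Yang (2020) and Jung and Gao (2026). The introduction of a later revision, You (2026b), reports bounds that include the loss from the final action, and a rate $n^{-1/2+\gamma}$ obtained by transferring accuracy between noise levels. Corollary 1 and Remark 3 recover statements of that form, for which the revision has priority. We have not examined its proofs, and our comparisons refer to the February text.

Sections 2 and 3 describe the decision problem and the estimators. Section 4 states the results, Section 5 concludes, and the Appendix gives the proofs.

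## 2 General Setup

**Earlier studies.** The parameters $\theta_1,\dots,\theta_{n+1}$ are independent draws from a distribution $G$ on $\mathbb R^d$. For $i\le n$, study $i$ independently reports $\hat\theta_i\mid\theta_i\sim\mathcal N(\theta_i,\Sigma_i)$, with $\Sigma_i$ known and fixed. These reports yield an estimate $\hat G_n$.

**The value of a design.** Under a design $\eta\in\mathcal H$, the new data have density $p_\eta(y\mid\theta)$ with respect to a measure $\lambda$. An action $a\in\mathcal A$ then earns $W(a,\theta)$. As in Lindley (1972), the value of $\eta$ under a prior $Q$ is
$$
U_Q(\eta)=\int\sup_{a\in\mathcal A}\Big[\int W(a,\theta)\,p_\eta(y\mid\theta)\,dQ(\theta)\Big]d\lambda(y).
$$
Like the original paper, we take $U_G$ and $U_{\hat G_n}$ to be well defined and finite, with maximizers $\eta^O$ and $\eta^{EB}$. Set
$$
\operatorname{Reg}_n=U_G(\eta^O)-U_G(\eta^{EB}),\qquad
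\Delta_n=\sup_{\eta\in\mathcal H}|U_{\hat G_n}(\eta)-U_G(\eta)|.
$$

**Notation.** Fix $0<\underline\sigma\le\overline\sigma<\infty$ and let $\mathcal S=\{\Sigma:\underline\sigma^2I\preceq\Sigma\preceq\overline\sigma^2I\}$. Write $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density, $f_{Q,\Sigma}=\varphi_\Sigma*Q$ for the predictive density, and $\mu_{Q,\Sigma}(y)$ for the posterior mean. The Hellinger distance is given by $h^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. It satisfies $h^2\le\int|f_1-f_2|$ and, by Cauchy–Schwarz,
$$
\int|\psi|\,|f_1-f_2|\le h(f_1,f_2)\Big(2\int|\psi|^2(f_1+f_2)\Big)^{1/2}. \tag{2}
$$
Constants $C$ may change from line to line. They do not depend on $n$, on $\eta$, or on $\Sigma\in\mathcal S$.

## 3 Estimating the Prior

### 3.1 Gaussian Prior

Here $G=\mathcal N(\tau_0,V_0)$ and $\hat G_n=\mathcal N(\hat\tau_n,\hat V_n)$. The method of estimation matters only through
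$$
\rho_n=\|\hat\tau_n-\tau_0\|+\|\hat V_n-V_0\|_{\mathrm F}.
$$

### 3.2 Nonparametric Prior

The *unrestricted NPMLE* (Kiefer and Wolfowitz, 1956) maximizes
$$
\Lambda_n(Q)=\sum_{i=1}^n\log\frac{f_{Q,\Sigma_i}(\hat\theta_i)}{f_{G,\Sigma_i}(\hat\theta_i)}
$$
over all priors $Q$. The denominators do not affect the maximizer.

Let $\mathcal G_R$ be the set of priors on $\{\|\theta\|\le R\}$. We call $\hat G_n\in\mathcal G_R$ a *restricted NPMLE* if $\Lambda_n(\hat G_n)\ge-(\log n)^{d+1}$. When $G\in\mathcal G_R$, this includes every exact maximizer over $\mathcal G_R$.

## 4 Theoretical Analysis

### 4.1 Regret Bounds

Adding a constant to the objective does not change the chosen design. We keep this freedom in the oracle inequality.

**Theorem 1 (Oracle inequality).** *For every realization of the earlier studies and every $c\in\mathbb R$,*
$$
0\le\operatorname{Reg}_n\le2\sup_\eta|U_{\hat G_n}(\eta)-U_G(\eta)-c|.
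$$
*In particular, $\operatorname{Reg}_n\le2\Delta_n$.*

### 4.2 Regret Consistency

**Assumption 1 (Continuity and moments).**

1. $\mathcal H$ and $\mathcal A$ are compact metric spaces.
2. For $\lambda$-almost every $y$, $p_\eta(y\mid\theta)$ is continuous in $(\eta,\theta)$.
3. $W$ is continuous, and $|W(a,\theta)|\le w(\theta)$ for a continuous function $w$.
4. For some $\kappa>0$ and some class $\mathcal Q\ni G$, we have $\sup_{Q\in\mathcal Q}\int w^{1+\kappa}dQ<\infty$ and $\Pr(\hat G_n\in\mathcal Q)\to1$.

**Theorem 2 (Regret consistency).** *If $\Delta_n\to0$ in probability, then $\operatorname{Reg}_n\to0$ in probability. Under Assumption 1, both hold whenever $\hat G_n\Rightarrow G$ in probability.*

The original also requires an integrable envelope for $\sup_{\eta,\theta}p_\eta(y\mid\theta)$. Dropping it is useful, since the Gaussian location model on $\mathbb R^d$ has no such envelope.

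**Remark 1 (Joint continuity).** You (2026a) asks that $W$ be continuous in each argument, but the proof there uses joint continuity, as ours does. Separate continuity is not enough. Take uninformative data, $\mathcal A=[0,1]$, and $W=2a\theta/(a^2+\theta^2)$ with $W(0,0)=0$. Then $G=\delta_0$ and $\hat G_n=\delta_{1/n}$ give $\Delta_n=1$.

For Gaussian EB, weak convergence follows from $\rho_n\to0$. For the NPMLE we use the following condition.

**Assumption 2 (Bounded support and noise).** $G\in\mathcal G_R$, and $\Sigma_i\in\mathcal S$ for every $i$.

**Proposition 1 (NPMLE consistency).** *Let Assumption 2 hold and let $\hat G_n$ be a restricted NPMLE. Put $H_n(Q)=\sum_{i\le n}h^2(f_{Q,\Sigma_i},f_{G,\Sigma_i})$. For $n\ge3$,*
$$
\Pr\big(H_n(\hat G_n)\le C(\log n)^{d+1}\big)\ge1-2n^{-2}.
$$
*Moreover, $\hat G_n\Rightarrow G$ almost surely.*

### 4.3 Rates of Convergence

**Experiments and decision problems.** The next two assumptions are Assumptions 5, 6 and 8 of You (2026a). Assumption 1 is not used in this subsection.

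**Assumption 3 (Gaussian experiment).** $p_\eta(y\mid\theta)=\varphi_{\Sigma(\eta)}(y-\theta)$, with $\Sigma(\eta)\in\mathcal S$.

**Assumption 4 (Quasi-linear welfare).** $W(a,\theta)=w_0(\theta)+u(a)+v(a)'\theta$. The function $\Psi(x)=\sup_a\{u(a)+v(a)'x\}$ is finite, and for some $L<\infty$ and $p\ge0$,
$$
|\Psi(x)-\Psi(\tilde x)|\le L(1+\|x\|^p+\|\tilde x\|^p)\|x-\tilde x\|.
$$

Fix $\eta$ and suppress the subscript $\Sigma=\Sigma(\eta)$. Given $y$, action $a$ has expected welfare $\mathbb E_Q[w_0\mid y]+u(a)+v(a)'\mu_Q(y)$. Maximizing over $a$ and integrating gives
$$
U_Q(\eta)=\int w_0\,dQ+J_Q(\eta),\qquad J_Q(\eta)=\int\Psi(\mu_Q)\,f_Q\,dy.
$$
Put $\Delta_n^\circ=\sup_\eta|J_{\hat G_n}(\eta)-J_G(\eta)|$ and $c_n=\int w_0\,d(\hat G_n-G)$. By Theorem 1 and the triangle inequality,
$$
\operatorname{Reg}_n\le2\Delta_n^\circ,\qquad\big|\Delta_n-|c_n|\big|\le\Delta_n^\circ. \tag{3}
$$

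**Two deterministic bounds.** For a scalar or vector function $f$, define
$$
\|f\|_*=\int(1+\|y\|)^{p+1}\,\|f(y)\|\,dy.
$$
In both lemmas, Assumptions 3 and 4 hold, $g=f_Q-f_G$, and $\int\|\theta\|^{2p+2}d(Q+G)\le B$. The constants depend on the priors only through $B$.

**Lemma 1 (Value error).** $\;|J_Q(\eta)-J_G(\eta)|\le C(\|g\|_*+\|\nabla g\|_*)$.

**Lemma 2 (Gradient bound).** *For every $T\ge1$,* $\;\|\nabla g\|_*\le C\big(T\|g\|_*+e^{-\underline\sigma^2T^2/4}\big)$.

Lemma 1 is the integrated form of (1). Lemma 2 holds because Gaussian noise all but removes frequencies above $T$, while below $T$ a derivative costs a factor of order $T$.

**First-order rates.** The Gaussian case uses only Lemma 1.

**Theorem 3 (Gaussian EB).** *Let Assumptions 3 and 4 hold in the setting of Section 3.1, with $\rho_n=O_p(n^{-1/2})$. Then $\Delta_n^\circ$ and $\operatorname{Reg}_n$ are $O_p(n^{-1/2})$. So is $\Delta_n$, if $V_0\succ0$ and $w_0$ is integrable under all Gaussian priors near $G$.*

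**Theorem 4 (NPMLE EB).** *Let Assumptions 2–4 hold. Let $\hat G_n$ be any estimator in $\mathcal G_R$, or an unrestricted NPMLE, such that*
$$
h_n:=\sup_\eta h\big(f_{\hat G_n,\Sigma(\eta)},f_{G,\Sigma(\eta)}\big)=O_p\big((\log n)^{(d+1)/2}/\sqrt n\big). \tag{4}
$$
*Then $\Delta_n^\circ$ and $\operatorname{Reg}_n$ are $O_p\big((\log n)^{(d+2)/2}/\sqrt n\big)$. So is $\Delta_n$, if $w_0$ is a polynomial.*

Condition (4) follows from part (i) of Assumption 9 in You (2026a). Part (ii), on posterior means, is not needed. Since $\max(d/2,4)\ge4$, our regret rate is smaller than the original one by a factor of at least $\log n$.

**Remark 2 (The term $w_0$).** The original Theorems 3 and 4 also state their rates for $\Delta_n$ with no explicit condition on $w_0$. The proofs treat $c_n$ as zero. That term cancels from regret, but by (3) it remains in $\Delta_n$, and some condition is necessary.

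For Theorem 4, take $d=1$, $W(a,\theta)=|\theta|^{1/2}$, $G=\delta_0$ and $\hat G_n=\delta_{1/\sqrt n}$. Both original accuracy conditions hold and $\Lambda_n(\hat G_n)=O_p(1)$, yet $\Delta_n=n^{-1/4}$. For Theorem 3, the choices $W=e^{\theta^2/2}/(1+\theta^2)$, $G=\mathcal N(0,1)$ and $\hat G_n=\mathcal N(0,1-n^{-1/2})$ also give $\Delta_n$ of order $n^{-1/4}$. In the estimation, portfolio, adoption and selection examples, $w_0$ is quadratic or zero, so our conditions hold.

If a slightly slower rate is acceptable, (4) can be dropped as well.

**Corollary 1 (Rates from primitive conditions).** *Under Assumptions 2–4, a restricted NPMLE satisfies $\mathbb E\operatorname{Reg}_n=O(n^{-1/2+\gamma})$ for every $\gamma>0$. If also $\Sigma_i\preceq\Sigma(\eta)$ for all $i$ and $\eta$, then (4) holds.*

**Remark 3 (Acting on the estimated prior).** Suppose the final action $\hat a(y)$ is also chosen to be optimal under $Q=\hat G_n$. Then $v(\hat a)$ is a subgradient of $\Psi$ at $\mu_Q$, so $\|v(\hat a)\|\le L(1+2\|\mu_Q\|^p)$. The additional loss given $y$ is
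$$
\Psi(\mu_G)-\Psi(\mu_Q)-v(\hat a)'(\mu_G-\mu_Q)\le C(1+\|y\|)^p\|\mu_Q-\mu_G\|,
$$
by (A.1) below. The proof of Lemma 1 bounds exactly this quantity, so the first-order rates also hold when this loss is included.

**Second-order rates.** Curvature in the design converts a gradient error into a quadratic loss.

**Theorem 5 (Second-order bound).** *Let $\mathcal H\subset\mathbb R^k$ be convex, and let $U_G$ and $U_{\hat G_n}$ be differentiable. Suppose that for some $m>0$ and all $\eta_1,\eta_2\in\mathcal H$,*
$$
U_G(\eta_2)\le U_G(\eta_1)+\nabla U_G(\eta_1)'(\eta_2-\eta_1)-\tfrac m2\|\eta_2-\eta_1\|^2.
$$
*On the event $\sup_\eta\|\nabla U_{\hat G_n}(\eta)-\nabla U_G(\eta)\|\le r_n$, we have $\operatorname{Reg}_n\le r_n^2/(2m)$.*

Neither maximizer has to be interior. Substituting the rates assumed for $r_n$ in Corollaries 3 and 4 of You (2026a) gives those corollaries.

## 5 Conclusion

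The regret of an EB design is controlled by the absolute error of the posterior mean, and (1) bounds that error by the errors in the predictive density and its gradient. The parametric and nonparametric rates therefore come from the same inequality, and neither requires a theory of squared-error denoising. We do not know whether the logarithmic factor in Theorem 4 is needed for design regret.

## Appendix

Part A proves the five theorems. Part B analyzes the NPMLE itself and is not used in Part A.

## A Proofs of the Theorems

### A.1 Proof of Theorem 1

Let $e=U_{\hat G_n}-U_G-c$. Optimality of $\eta^O$ and of $\eta^{EB}$ gives $0\le\operatorname{Reg}_n\le e(\eta^{EB})-e(\eta^O)\le2\sup|e|$. ∎

### A.2 Proof of Theorem 2

The first claim follows from Theorem 1. For the second, define
$$
\omega(\vartheta,\theta)=\max_a|W(a,\vartheta)-W(a,\theta)|+w(\theta)\max_\eta\|p_\eta(\cdot\mid\vartheta)-p_\eta(\cdot\mid\theta)\|_{L^1(\lambda)}.
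$$
By Scheffé's lemma and compactness of $\mathcal A$ and $\mathcal H$, $\omega$ is continuous. It vanishes on the diagonal and is at most $w(\vartheta)+3w(\theta)$. A difference of suprema is bounded by the supremum of the absolute differences. Hence, for any coupling of $\vartheta\sim Q$ and $\theta\sim G$ and every $\eta$,
$$
|U_Q(\eta)-U_G(\eta)|\le\mathbb E\int\sup_a\big|W(a,\vartheta)p_\eta(y\mid\vartheta)-W(a,\theta)p_\eta(y\mid\theta)\big|\,d\lambda(y)\le\mathbb E\,\omega(\vartheta,\theta).
$$
If $Q_j\Rightarrow G$ within $\mathcal Q$, Skorokhod's representation provides $\vartheta_j\sim Q_j$ with $\vartheta_j\to\theta\sim G$ almost surely. Then $\omega(\vartheta_j,\theta)$ tends to zero almost surely and is bounded in $L^{1+\kappa}$, so its mean tends to zero.

Thus, for each $\varepsilon>0$, there is a weak neighborhood $\mathcal O$ of $G$ such that $\sup_\eta|U_Q-U_G|\le\varepsilon$ for $Q\in\mathcal O\cap\mathcal Q$. That set contains $\hat G_n$ with probability tending to one. ∎

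### A.3 Proof of Lemma 1

Fix $y$ and let $\zeta=\|\Sigma^{-1/2}(\theta-y)\|$. The posterior reweights the prior by $e^{-\zeta^2/2}$. This weight decreases in $\zeta$, so its covariance with $\zeta$ is nonpositive, and the posterior mean of $\zeta$ is at most its prior mean. Therefore
$$
\|\mu_Q(y)-y\|\le\frac{\overline\sigma}{\underline\sigma}\int\|\theta-y\|\,dQ(\theta)\le C(1+\|y\|), \tag{A.1}
$$
and likewise for $G$.

Differentiating under the integral gives Tweedie's formula $f_Q\,(\mu_Q-y)=\Sigma\nabla f_Q$ (see Efron, 2011). Subtracting the same formula for $G$ gives (1). By Assumption 4, (A.1) and (1),
$$
\begin{aligned}
|f_Q\Psi(\mu_Q)-f_G\Psi(\mu_G)|
&\le|g|\,|\Psi(\mu_Q)|+C(1+\|y\|)^p\,f_G\,\|\mu_Q-\mu_G\|\\
&\le C(1+\|y\|)^{p+1}\big(|g|+\|\nabla g\|\big).
\end{aligned}
$$
Integrate over $y$. ∎

### A.4 Proof of Lemma 2

Fix a Schwartz function $K$ whose Fourier transform $\hat K$ equals one on the unit ball, and let $K_T(y)=T^dK(Ty)$. Since $g=\varphi_\Sigma*(Q-G)$,
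$$
\partial_jg=(\partial_jK_T)*g+e_T*(Q-G),\qquad e_T:=\partial_j(\varphi_\Sigma-K_T*\varphi_\Sigma).
$$
The inequality $1+\|x+y\|\le(1+\|x\|)(1+\|y\|)$ and the moment bound give
$$
\|\partial_jg\|_*\le\|\partial_jK_T\|_*\,\|g\|_*+C\|e_T\|_*.
$$
By scaling, $\|\partial_jK_T\|_*\le T\|\partial_jK\|_*$.

The Fourier transform of $e_T$ is $i\xi_j(1-\hat K(\xi/T))e^{-\xi'\Sigma\xi/2}$. It and each of its derivatives vanish for $\|\xi\|<T$. Elsewhere, each is bounded by a polynomial times $e^{-\underline\sigma^2\|\xi\|^2/2}$, uniformly in $T\ge1$ and $\Sigma\in\mathcal S$. Each therefore has $L^1$ norm $O(e^{-\underline\sigma^2T^2/4})$. Fourier inversion gives $|y^\alpha e_T(y)|\le C_\alpha e^{-\underline\sigma^2T^2/4}$ for every multi-index $\alpha$, so $\|e_T\|_*\le Ce^{-\underline\sigma^2T^2/4}$. ∎

### A.5 Proof of Theorem 3

The predictive density under $\mathcal N(\tau,V)$ is $\varphi_{V+\Sigma}(y-\tau)$. On the event $\rho_n\le1$, the true and estimated pairs $(\tau,V+\Sigma)$ lie in a fixed compact convex set whose covariances are at least $\underline\sigma^2I$. On this set, the parameter derivatives of the density and of its $y$-gradient are bounded by $Ce^{-\|y\|^2/C}$. The mean value theorem gives
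$$
|g|+\|\nabla g\|\le C\rho_n\,e^{-\|y\|^2/C}.
$$
By Lemma 1 and (3), $\operatorname{Reg}_n\le2\Delta_n^\circ\le C\rho_n$.

For $\Delta_n$, write $\int w_0\,d\mathcal N(\tau,V)$ as a smooth normalizing factor times a Laplace transform in the natural parameters $(V^{-1}\tau,V^{-1})$. A Laplace transform is smooth in the interior of its domain of absolute convergence. Hence $c_n=O_p(n^{-1/2})$, and (3) applies. ∎

### A.6 Proof of Theorem 4

Let $\hat G_n\in\mathcal G_R$. By (2), $\|g\|_*\le Ch_n$ for every design. Apply Lemmas 1 and 2 with $T=2\sqrt{\log n}/\underline\sigma$. For large $n$,
$$
\operatorname{Reg}_n\le2\Delta_n^\circ\le C\big(h_n\sqrt{\log n}+n^{-1}\big),
$$
which is the claimed rate.

*The unrestricted NPMLE.* The same argument works once every moment of $\hat G_n$ is $O_p(1)$. This estimator is supported in the ball of radius
$$
R_n=(1+\overline\sigma/\underline\sigma)\max_i\|\hat\theta_i\|=O_p(\sqrt{\log n}),
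$$
because moving mass from outside that ball to the origin would increase every likelihood factor. On the ball, $\|\theta\|\le\min(\|y\|,R_n)+\|y-\theta\|$ for all $y$. Take $k$th moments under the prior $\hat G_n$ and any fixed design:
$$
\int\|\theta\|^kd\hat G_n\le C_k\Big(1+\int\|y\|^kf_G+R_n^k\int|g|\Big).
$$
The right side is $O_p(1)$, since $\int|g|\le2h_n$.

*Polynomial $w_0$.* Convolution with $\varphi_\Sigma$ changes a polynomial only by terms of lower degree, so it is invertible on polynomials. Write $w_0=\psi*\varphi_\Sigma$ with $\psi$ a polynomial. Then $c_n=\int\psi g=O_p(h_n)$ by (2), and (3) applies. ∎

### A.7 Proof of Theorem 5

Let $x=\eta^O-\eta^{EB}$. Optimality on a convex set gives $\nabla U_{\hat G_n}(\eta^{EB})'x\le0$. Hence
$$
\operatorname{Reg}_n\le\nabla U_G(\eta^{EB})'x-\tfrac m2\|x\|^2\le r_n\|x\|-\tfrac m2\|x\|^2\le\frac{r_n^2}{2m}.\qquad∎
$$

## B Proofs for the NPMLE

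Let $N(f)=\sup|f|+\|f\|_*+\|\nabla f\|_*$. For Proposition 1, any $p\ge0$ may be used in this norm.

**Lemma 3 (Moments and mixtures).** *For $P,Q\in\mathcal G_R$, let $M_k=\max_{|\alpha|=k}|\int\theta^\alpha d(Q-P)|$. For all $\Sigma\in\mathcal S$,*
$$
N(f_{Q,\Sigma}-f_{P,\Sigma})\le\sum_{k\ge1}C^kk^{-k/2}M_k, \tag{B.1}
$$
$$
M_k\le C^kk^{k/2}\,h(f_{Q,\Sigma},f_{P,\Sigma})\qquad(k\ge1). \tag{B.2}
$$

*Proof.* By Cauchy's formula, the coefficient of $z^\alpha$ in an entire function $F$ on $\mathbb C^d$ is the average of $F(z)z^{-\alpha}$ over the torus $|z_1|=\dots=|z_d|=\sqrt k$. We take $k=|\alpha|$, so that $|z^{-\alpha}|=k^{-k/2}$.

First let $F(z)=\varphi_\Sigma(\cdot-z)$. For $z=s+it$,
$$
|\varphi_\Sigma(y-z)|=\varphi_\Sigma(y-s)\,e^{t'\Sigma^{-1}t/2},
$$
and differentiation in $y$ multiplies $F$ by $-\Sigma^{-1}(y-z)$. So $N(F(z))\le C^k$ on the torus, and each coefficient of order $k$ has norm at most $C^kk^{-k/2}$. There are at most $d^k$ such coefficients. Integrating the Taylor series against $Q-P$ removes the constant term and gives (B.1).

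Next let
$$
F(z)=\int e^{z'\theta}d(Q-P)=e^{-z'\Sigma z/2}\int e^{z'y}(f_{Q,\Sigma}-f_{P,\Sigma})\,dy.
$$
By (2), $|F|\le C^kh(f_{Q,\Sigma},f_{P,\Sigma})$ on the torus. The coefficient of $z^\alpha$ is $\int\theta^\alpha d(Q-P)/\alpha!$, and $\alpha!\le k^k$. This gives (B.2). ∎

### B.1 Proof of Proposition 1

By a Gaussian tail bound, $\max_i\|\hat\theta_i\|\le C\sqrt{\log n}$ with probability at least $1-n^{-2}$. On this event, $f_{Q,\Sigma_i}(\hat\theta_i)\ge n^{-b}$ for all $Q\in\mathcal G_R$ and $i\le n$, where $b>0$ is a constant.

Partition $\mathcal G_R$ into cells by rounding each moment of order at most $\log n$ down to a multiple of $n^{-b-1}$. There are at most $(1+\log n)^d$ such moments, each with at most $n^C$ rounded values. The number $A_n$ of cells thus satisfies $\log A_n\le C(\log n)^{d+1}$. Fix one representative in each cell.

Two priors in the same cell have $M_k\le C^kn^{-b-1}$ for every $k$. For $k>\log n$, this follows from $M_k\le2R^k\le2(Re^{b+1})^kn^{-b-1}$. By (B.1), their mixture densities differ by at most $Cn^{-b-1}$, both uniformly and in $L^1$. On the event above, the representative $Q$ of the cell containing $\hat G_n$ therefore satisfies
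$$
\Lambda_n(Q)\ge\Lambda_n(\hat G_n)-C,\qquad H_n(\hat G_n)\le2H_n(Q)+C. \tag{B.3}
$$

For each fixed $Q$, independence gives
$$
\mathbb E\,e^{\Lambda_n(Q)/2}=\prod_{i=1}^n\big(1-\tfrac12h^2(f_{Q,\Sigma_i},f_{G,\Sigma_i})\big)\le e^{-H_n(Q)/2}.
$$
By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ every representative satisfies $\Lambda_n(Q)+H_n(Q)\le2\log(n^2A_n)$. Together with (B.3) and $\Lambda_n(\hat G_n)\ge-(\log n)^{d+1}$, this proves the bound on $H_n(\hat G_n)$.

When that bound holds, some $i\le n$ has
$$
h^2(f_{\hat G_n,\Sigma_i},f_{G,\Sigma_i})\le C(\log n)^{d+1}/n. \tag{B.4}
$$
By Borel–Cantelli and (B.2), almost surely every moment of $\hat G_n$ converges to that of $G$. Polynomials are dense in the continuous functions on the ball, so $\hat G_n\Rightarrow G$. ∎

### B.2 Proof of Corollary 1

We may take $\gamma<1$. Apply Lemma 3 to $\hat G_n$ and $G$, and let $h$ be the smallest of the distances $h(f_{\hat G_n,\Sigma_i},f_{G,\Sigma_i})$ for $i\le n$. A weighted geometric mean of (B.2) and $M_k\le2R^k$ gives $M_k\le C^kk^{(1-\gamma)k/2}h^{1-\gamma}$. By (3), Lemma 1 and (B.1),
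$$
\operatorname{Reg}_n\le h^{1-\gamma}\sum_{k\ge1}C^kk^{-\gamma k/2}=C_\gamma h^{1-\gamma}.
$$
Always $h\le\sqrt2$, and $h$ obeys (B.4) with probability at least $1-2n^{-2}$. Taking expectations proves the first claim.

If $\Sigma_i\preceq\Sigma(\eta)$, then $f_{Q,\Sigma(\eta)}$ arises from $f_{Q,\Sigma_i}$ by adding independent Gaussian noise, which cannot increase Hellinger distance. Hence $nh_n^2\le H_n(\hat G_n)$, and Proposition 1 gives (4). ∎
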